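# State-Varying Factor Models with an Unobserved State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the state in a large state-varying factor model need not be observed. The loadings are unknown smooth functions of a latent, continuous, possibly multivariate state with unspecified dynamics. We give conditions under which the panel identifies the state, the factors and the number of each. We then construct an estimator whose computing time is of order $NT^2$ up to logarithms. It recovers a scalar state at the rate of principal components in a constant loading model, up to a logarithm, and the loading spaces at the exact minimax rate. The estimated states, factors and common components are asymptotically normal. To first order, states and factors are estimated as if the loading functions were known.

## 1 Introduction

Exposures to common shocks change with economic conditions, while the classical theory of large factor models (Bai and Ng, 2002; Bai, 2003) holds them fixed. Pelger and Xiong (2022) let the loadings be nonparametric functions of a recurrent state and develop inference based on kernel-weighted principal component analysis (PCA). Their method requires the researcher to name and observe the state. They point out that this can be restrictive, and their results tolerate only non-systematic errors in the loadings. They also raise the question of what distinguishes a state from a factor, which they resolve by a normalization that conditions on the observed state.

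This paper develops identification, optimal estimation and inference when neither the state nor the factors are observed. There are $N$ units, $T$ dates, $r$ factors and $d$ state variables, and the loadings have smoothness $\beta>2$. The state may jump at every date and may depend on the factors. Our estimator does not use the order of the dates.

First, we show that the panel separates the state from the factors. If distinct states have transversal loading spaces, identification holds whenever $r\ge d+2$. With fewer factors it holds if the loadings are curved in the state, and it can fail otherwise.

Second, we recover the state, up to relabeling, at a nearly parametric rate. For geometrically mixing processes and $\beta>d$, which covers every scalar state, the error is of order $\sqrt{\log T/N}+1/T$. This holds uniformly over dates whose factors are bounded away from zero. For every $d$, we estimate the loading spaces at the rate
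$$T^{-\beta/(2\beta+d)}+\sqrt{\log T/N},$$
and we prove a matching lower bound. The first term is Stone's (1980) rate, which is unavoidable even if states and factors are observed. The second term is therefore the whole cost of a latent state.

Third, we derive limiting distributions. The estimated state and factors have the same first-order expansion as an infeasible weighted least squares estimator that knows the loading functions.

The approach is geometric. The common components lie on a cone swept out by the loading spaces. We prove a rigidity result: any $r$-dimensional subspace that nearly meets this cone in a certain finite pattern of points is close to a true loading space. A small search thus gives a rough estimate, which a sequence of linear regressions improves to the optimal rate.

Our paper connects three literatures. Liu and Chen (2016), Urga and Wang (2022) and Barigozzi and Massacci (2022) allow a latent state with finitely many values, so that regimes are separated by a fixed gap. With a continuum of regimes there is no gap, and no regime need ever repeat. Su and Wang (2017) allow a continuum, but require slow movement in calendar time. Feng (2023) estimates general nonlinear factor models by local PCA. Applied here, that method treats state and factors as one latent vector of dimension $d+r$. It estimates the common component, but does not separate the state or deliver the loading spaces.

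We borrow several ideas. Denoising through inner products with other observations follows Zhang, Levina and Zhu (2017). Testing subspaces spanned by sampled points comes from Fischler and Bolles (1981); see also Arias-Castro and Wang (2017). The refinement combines variable projection (Golub and Pereyra, 1973) with local polynomial fitting of manifolds (Aamari and Levrard, 2019). The obstruction to identification is the classical doubly ruled quadric (Hilbert and Cohn-Vossen, 1952).

## 2 Model Overview

### 2.1 Setup

We observe only $X_1,\dots,X_T\in\mathbb R^N$, where
$$X_t=\Lambda(S_t)F_t+e_t,\qquad S_t\in\mathcal S=[0,1]^d,\quad F_t\in\mathbb R^r .$$
The dimensions $r,d\ge1$ are fixed and at most a known number $\bar k$. The errors are independent of the states and factors. Except in Theorem 1, we condition on the states and factors and treat them as fixed. Write
$$Y_t=X_t/\sqrt N,\qquad \Gamma=\Lambda/\sqrt N,\qquad \xi_t=e_t/\sqrt N,\qquad \mu_t=\Gamma(S_t)F_t,$$
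$$\sigma=\sqrt{\log T/N},\qquad \delta=\sigma+1/T .$$

The norm $\|\cdot\|$ and the inner product are Euclidean or Frobenius. We write $A^+$ for the Moore–Penrose inverse and $P_A$ for the orthogonal projector onto a subspace or onto the column space $\operatorname{col}A$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$, $T$ or the date.

### 2.2 Identification Problem

A factor can always be absorbed into the state, so we look for the representation with as many factors as possible. Even this representation need not be unique. Let $a$, $S$ and $S^\dagger$ be independent and uniform on $[1,2]$, $[0,1]^d$ and $[0,1]^{r-1}$. Put $S_0=S_0^\dagger=1$ and consider the common component
$$a\sum_{j=0}^{d}\sum_{k=0}^{r-1}\alpha_{jk}\,S_jS_k^\dagger, \tag{1}$$
where the vectors $\alpha_{jk}\in\mathbb R^N$ are linearly independent.

This is a model with state $S$ and the $r$ factors $a(1,S^\dagger)$. It is also a model with state $S^\dagger$ and the $d+1$ factors $a(1,S)$. If $r\le d+1$, the second reading has at least as many factors as the first, and its state is independent of $S$. Assumption 1 below excludes this ambiguity.

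## 3 Estimation

The tuning parameters are constants $\lambda,\rho,\tau>0$ and bandwidths $h_j=2^{-j}h_0$ for $j=0,\dots,J$. Put $h=h_J$ and $\eta=h_0^\beta$. All fitted polynomials have degree at most $\lceil\beta\rceil-1$.

**Step 1: Filtering.** Compute
$$\hat\Sigma=\frac1T\sum_tY_tY_t^\top,\qquad \hat B=\hat\Sigma(\hat\Sigma+\lambda I)^{-1},\qquad Z_t=\hat BY_t .$$
Let $\mathcal U=\{u:\|Z_u\|\ge\tau\}$.

**Step 2: Search for loading spaces.** Draw $\lceil\eta^{-\bar k-1}\rceil$ dates uniformly with replacement, and let $\mathcal D$ be those that lie in $\mathcal U$. For $k\le\bar k$, define the pattern
$$\mathcal P_k=\Big\{p\in\{0,1,2\}^{k-1}:\sum_ip_i\le2\Big\}.$$
For each ordered $k$-tuple of linearly independent $Z_u$ with $u\in\mathcal D$, Gram–Schmidt gives an orthonormal frame $(\bar u,U)$ with first vector $\bar u$ and span $W$. *Accept* $W$ if, for every $p\in\mathcal P_k$, some $u\in\mathcal D$ makes $x=Z_u/(\bar u^\top Z_u)$ satisfy
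$$\|U^\top x-\rho p\|\le\rho^2,\qquad \|x-P_Wx\|\le\eta . \tag{2}$$
Let $\hat r$ be the largest accepted dimension. For $u\in\mathcal U$, let $W_u$ be the accepted $\hat r$-dimensional subspace closest to $Z_u$.

**Step 3: Refinement at a date $t\in\mathcal U$.** Let $V$ be an orthonormal basis of $W_t$. The *slope* of $W_u$, when it exists, is the matrix $A_u$ with $V^\top A_u=0$ and $W_u=\operatorname{col}(V+A_u)$. Set $I_0=\{u\in\mathcal U:\|A_u\|\le2h_0\}$.

Form the matrix with columns $\operatorname{vec}(A_u)/\sqrt{|I_0|}$, $u\in I_0$. Let $\hat d$ be the number of its singular values above $h_0^{3/2}$. Reshape the corresponding left singular vectors into $N\times\hat r$ matrices $E_1,\dots,E_{\hat d}$. Define
$$E(f)=[E_1f,\dots,E_{\hat d}f],\qquad Q(f)=I-P_{E(f)},$$
$$\mathcal R=\{R:V^\top R=0,\ \langle R,E_k\rangle=0\text{ for all }k\}.$$
Put $\hat f_u=V^\top Z_u$ and $y_u=Z_u-V\hat f_u$. Initialize the local state coordinates at $\hat z_u=(\langle E_k,A_u\rangle)_k$.

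Round $j=0,\dots,J$ uses the weights
$$\omega_u=\chi(\|Z_u\|)\big(1-\|\hat z_u-\hat z_t\|^2/h_j^2\big)_+,\qquad \chi(x)=\min\{1,(x/\tau-1)_+\},$$
and has three parts.

1. Find the $\mathcal R$-valued polynomial $\hat R$ that minimizes $\sum_{u\in I_j}\omega_u\|Q(\hat f_u)\{y_u-\hat R(\hat z_u)\hat f_u\}\|^2$.
2. For $u\in I_j$, replace $\hat z_u$ by $E(\hat f_u)^+\{y_u-\hat R(\hat z_u)\hat f_u\}$.
3. Set $I_{j+1}=\{u\in I_j:\|\hat z_u-\hat z_t\|\le h_j\}$.

After the last round, the estimated state is the projector $\hat P_t$ onto $\operatorname{col}\{V+\sum_k\hat z_{tk}E_k+\hat R(\hat z_t)\}$.

**Step 4: Loadings.** Recompute the weights with the final $\hat z_u$ and bandwidth $h$. Minimize $\sum_{u\in I_J}\omega_u\|X_u-L(\hat z_u)\hat f_u\|^2$ over $N\times\hat r$ matrix polynomials $L$. Set $\hat\Lambda_t=\hat L(\hat z_t)$ and $\hat C_t=\hat\Lambda_t\hat f_t$.

If $h_0\ge1/\log T$, Step 2 examines polylogarithmically many subspaces. Each regression in Step 3 splits into a problem of fixed dimension on $\operatorname{col}[E_1,\dots,E_{\hat d}]$ and an ordinary regression on its complement. Processing all dates therefore takes $NT^2$ operations, up to logarithmic factors.

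## 4 Assumptions

Let $M<\infty$ be a constant.

**Assumption 1. Factor Loadings:** For some $\beta>2$, $\Gamma$ has $\beta$-Hölder norm at most $M$ on $[-1,2]^d$. For all $s,s'\in\mathcal S$, $z\in\mathbb R^d$ and $f\in\mathbb R^r$:

1. The smallest singular value of $\mathcal J(s)=[\Gamma(s),\partial_1\Gamma(s),\dots,\partial_d\Gamma(s)]$ is at least $1/M$.
2. $\operatorname{dist}(\Gamma(s')f,\operatorname{col}\Gamma(s))\ge\|s-s'\|\|f\|/M$.
3. If $r\le d+1$, then $\operatorname{dist}(D^2\Gamma(s)[z,z]f,\operatorname{col}\mathcal J(s))\ge\|z\|^2\|f\|/M$.

The first two parts say that a change in the state moves the loadings of every factor. They are a continuous version of condition (4) in Urga and Wang (2022), and they exclude factors with constant loadings. The third part requires curvature when there are few factors. The cubic loadings simulated by Pelger and Xiong (2022) satisfy all three parts on any compact interval, with probability approaching one.

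**Assumption 2. State and Factors:** We have $\max_t\|F_t\|\le M$. There are a closed ball $\mathcal B\subset\{f:\|f\|\ge1/M\}$ of positive radius and a sequence $\ell\to0$ with the following property. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $T$ and all $s\in\mathcal S$, $f\in\mathcal B$ and $b\in[\ell,1]$,
$$\#\{t:\|S_t-s\|\le b,\ \|F_t-f\|\le\epsilon\}\ge c_\epsilon Tb^d,\qquad \#\{t:\|S_t-s\|\le b\}\le MTb^d .$$

This is a recurrence condition. Suppose $(S_t,F_t)$ is stationary and geometrically absolutely regular, its density is bounded below on $\mathcal S\times\mathcal B$, and $S_t$ has a bounded density. Coupling along subsequences with spacing of order $\log T$ and Chernoff's bound then give the counts almost surely with $\ell^d=\log^3T/T$. We call this value of $\ell$ the *mixing case*.

**Assumption 3. Time and Cross-Sectional Dependence:** We have $\operatorname{vec}(e_1,\dots,e_T)=\Omega\varepsilon$ with $\|\Omega\|_{op}\le M$. The entries of $\varepsilon$ are independent, with mean zero, unit variance and sub-Gaussian norm at most $M$. Moreover, $\max_t\sum_u|\mathbb E\,e_t^\top e_u|/N\le M$, $T\to\infty$ and $\log T=o(N)$.

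The errors may thus be heteroskedastic and weakly dependent in both dimensions.

**Assumption 4. Tuning Parameters:** The constant $\lambda>0$ is arbitrary, and $\rho$ and $\tau$ are sufficiently small constants. Moreover, $h_0\to0$, $\ell+\delta=o(h_0^\beta)$ and $\ell+\delta=o(h)$.

One valid choice of initial bandwidth is $h_0=\max\{1/\log T,(\ell+\delta)^{1/(2\beta)}\}$.

## 5 Asymptotic Results

**Theorem 1. Identification of State and Factors:** Fix $N$. Let $\Lambda$ satisfy Assumption 1 with dimensions $(r,d)$. Let $\Lambda^\dagger$ satisfy it, except possibly part 3, with dimensions $(r^\dagger,d^\dagger)$ and $r^\dagger\ge r$. Let $(S,F)$ and $(S^\dagger,F^\dagger)$ be random, with factors that are nonzero almost surely and with supports that contain the product of the state cube and a ball.

If $\Lambda(S)F$ and $\Lambda^\dagger(S^\dagger)F^\dagger$ have the same law, then $r^\dagger=r$ and $d^\dagger=d$. Moreover, there are a bi-Lipschitz bijection $\psi$ of $\mathcal S$ and invertible matrices $H(s)$ such that
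$$\Lambda^\dagger(\psi(s))=\Lambda(s)H(s)^{-1},\qquad (S^\dagger,F^\dagger)\overset d=(\psi(S),H(S)F).$$
For every $r\le d+1$, the statement is false without Assumption 1.3.

The state is thus identified up to relabeling, as factors are up to rotation. Our estimator selects the labels
$$G(s)=\hat B\Gamma(s),\qquad \Phi(s)=P_{G(s)},$$
which are common to all dates. They play the role of the data-dependent rotation in Bai (2003). To compare the estimates with the truth, we undo the relabeling:
$$\tilde S_t\in\arg\min_{s\in\mathcal S}\|\hat P_t-\Phi(s)\|,\qquad \tilde F_t=G(\tilde S_t)^+Z_t .$$
An observation with $F_t=0$ carries no information about its state, so our results concern $\mathcal T=\{t:\|F_t\|\ge1/M\}$.

**Theorem 2. Consistency of Estimated States and Factors:** Under Assumptions 1–4, the following hold with probability approaching one. We have $\hat r=r$, $\hat d=d$ at every $t\in\mathcal T$, and $\|\Phi(s)-\Phi(s')\|\asymp\|s-s'\|$ on $\mathcal S$. Furthermore,
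$$\max_{t\in\mathcal T}\big\{\|\hat P_t-\Phi(S_t)\|+\|\tilde S_t-S_t\|+\|\tilde F_t-F_t\|\big\}\lesssim\sqrt{\frac{\log T}{N}}+\frac1T+h^\beta .$$

The usual variance term $(Th^d)^{-1/2}$ does not appear. In the mixing case with $\beta>d$, the choice $h\asymp\delta^{1/\beta}$ gives the rate $\delta$. Up to the logarithm, this is Bai's (2003) rate $1/\min(\sqrt N,T)$ for factors with constant loadings.

**Theorem 3. Optimal Rate for Loadings:**

1. Under Assumptions 1–4, with probability approaching one,
$$\max_{t\in\mathcal T}\Big\{\|P_{\hat\Lambda_t}-P_{\Lambda(S_t)}\|+\frac{\|\hat C_t-\Lambda(S_t)F_t\|}{\sqrt N}\Big\}\lesssim\frac1{\sqrt{Th^d}}+h^\beta+\delta .$$
In the mixing case, $h\asymp T^{-1/(2\beta+d)}+\delta^{1/\beta}$ makes the right side of order
$$\epsilon_{NT}=T^{-\beta/(2\beta+d)}+\sqrt{\log T/N}.$$

2. Let the errors be independent standard normal and $\log T=o(N)$. For suitable constants in Assumptions 1 and 2, in the mixing case, there is $c>0$ such that for large $T$
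$$\inf_{\check P}\ \sup_{\Lambda,S,F}\ \mathbb P\Big(\max_{t\in\mathcal T}\|\check P_t-P_{\Lambda(S_t)}\|\ge c\,\epsilon_{NT}\Big)\ge\frac12 .$$
The infimum is over all estimators. The first term of $\epsilon_{NT}$ remains a lower bound when states and factors are observed.

The upper bounds are uniform over models with given constants, so $\epsilon_{NT}$ is the minimax rate, including its logarithm.

For inference, take a date $t\in\mathcal T$ whose state stays away from the boundary of $\mathcal S$. Define the deterministic matrices
$$\Sigma=\frac1T\sum_u\mu_u\mu_u^\top,\qquad B=\Sigma(\Sigma+\lambda I)^{-1},$$
$$K_t=[\partial_1\Gamma(S_t)F_t,\dots,\partial_d\Gamma(S_t)F_t,\Gamma(S_t)],\qquad \Theta_t=(BK_t)^+B .$$
Let $\Xi_t=\operatorname{Var}(\Theta_te_t)$. We say that a deterministic linear function of the errors *obeys the CLT* if its covariance has eigenvalues bounded away from zero and its standardized version converges to the standard normal law. The linear functions below obey the CLT, for example, when the errors are Gaussian with covariance eigenvalues bounded away from zero.

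**Theorem 4. Limiting Distribution of Estimated States and Factors:** Under Assumptions 1–4 and $h_0\sqrt{\log T}\to0$,
$$\begin{pmatrix}\tilde S_t-S_t\\ \tilde F_t-F_t\end{pmatrix}=\frac{\Theta_te_t}{\sqrt N}+O_p\Big(h^\beta+\frac1T\Big)+o_p\Big(\frac1{\sqrt N}\Big).$$
If also $\sqrt N(h^\beta+1/T)\to0$ and $\Theta_te_t$ obeys the CLT, then $\sqrt N\,\Xi_t^{-1/2}$ times the left side converges to $N(0,I_{d+r})$. Moreover, $\lim_{\lambda\to0}\limsup_{N,T}\|\Theta_t-K_t^+\|=0$.

The leading term is that of the infeasible estimator that knows $\Gamma$ and minimizes $\|B(Y_t-\Gamma(s)f)\|$. For small $\lambda$ it is arbitrarily close to that of unweighted least squares, which is maximum likelihood under i.i.d. normal errors. In the mixing case with $\beta>d$ and $N$ at least a power of $T$, admissible bandwidths exist whenever $\sqrt N/T\to0$.

We obtain inference for a single unit by leaving it out of Steps 1–3. Call it unit $0$, with $X_{0u}=C_{0u}+e_{0u}$ and $C_{0u}=\Lambda_0(S_u)^\top F_u$. Assume that $\Lambda_0$ has bounded $\beta$-Hölder norm. Assume also that $(e_{0u})_u$ has mean zero, has a covariance matrix of bounded operator norm, and is independent of the panel used in Steps 1–3. Step 4 applied to $X_{0u}$ gives $\hat C_{0t}$. Let $k_{0t}$ be the gradient of $\Lambda_0(s)^\top f$ at $(S_t,F_t)$.

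The benchmark is the infeasible local polynomial regression of $X_{0u}$ on the true states and factors, with weights
$$\omega_u^*=\chi(\|B\mu_u\|)\Big(1-\frac{\|P_{B\Gamma(S_u)}-P_{B\Gamma(S_t)}\|^2}{2h^2}\Big)_+ .$$
Write its fitted value at $t$ as $\sum_ua_u^*X_{0u}$, and let $v_t=Th^d\operatorname{Var}(\sum_ua_u^*e_{0u})$.

**Theorem 5. Limiting Distribution of Common Components:** Let Assumptions 1–4 hold, with $h_0\sqrt{\log T}\to0$ and $h^\beta=o(N^{-1/2}+(Th^d)^{-1/2})$. Then
$$\hat C_{0t}-C_{0t}=\frac{k_{0t}^\top\Theta_te_t}{\sqrt N}+\sum_ua_u^*e_{0u}+o_p\Big(\frac1{\sqrt N}+\frac1{\sqrt{Th^d}}\Big).$$
If $\|k_{0t}\|\gtrsim1$ and both $\Theta_te_t$ and $\sqrt{Th^d}\sum_ua_u^*e_{0u}$ obey the CLT, then
$$\Big(\frac{k_{0t}^\top\Xi_tk_{0t}}{N}+\frac{v_t}{Th^d}\Big)^{-1/2}(\hat C_{0t}-C_{0t})\xrightarrow{d}N(0,1).$$

The variance has the same two-part form as in Theorem 4 of Pelger and Xiong (2022). The latent state enters the first part like $d$ additional factors. Estimating the states and factors at all other dates has no first-order effect.

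## 6 Conclusion

A large panel reveals the state that drives its loadings. The state can be separated from the factors and estimated at a nearly parametric rate, with no model for its dynamics and no candidate variable. Our theory is asymptotic, and its smoothness, boundedness and rank conditions are stronger than those needed for an observed state. Factors with constant loadings and a data-driven choice of the tuning constants are left open.

## Appendix: Proof of Asymptotic Results

### A.1 Properties of the Filter

Let $\mu$ and $\xi$ be the $N\times T$ matrices with columns $\mu_t$ and $\xi_t$. Let $\xi_I$ keep the columns in $I$.

**Lemma 1.** With probability approaching one:

1. $\|\xi_I\|_{op}\lesssim1+\sigma\sqrt{|I|}$ for all sets of dates $I$.
2. $\|\hat B-B\|_{op}\lesssim\sigma+T^{-1/2}$, $\max_t\|B\xi_t\|\lesssim\sigma$ and $\max_t\|(\hat B-B)\xi_t\|\lesssim\sigma^2+1/T$.

In particular, $Z_t=G(S_t)F_t+O(\delta)$ uniformly in $t$.

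*Proof.* For unit vectors $a$ and $b$, the variable $\sqrt N a^\top\xi_Ib$ has bounded sub-Gaussian norm. Taking $1/4$-nets of the two spheres gives $\sqrt N\|\xi_I\|_{op}\lesssim\sqrt N+\sqrt{|I|}+x$ with probability at least $1-2e^{-x^2}$. Set $x^2=3|I|\log T$ and sum over $I$ to get part 1. With $\bar\sigma=\sigma+T^{-1/2}$, it follows that $\|\xi\|_{op}\lesssim\bar\sigma\sqrt T$ and $\|\hat\Sigma-\Sigma\|_{op}\lesssim\bar\sigma$.

Let $p=\lceil\log T\rceil$. The moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\|\varepsilon^\top D\varepsilon-\mathbb E\,\varepsilon^\top D\varepsilon\|_{L^p}\lesssim\sqrt p\,\|D\|+p\|D\|_{op}.$$
The quadratic form $a^\top\xi^\top\xi_t$ has a matrix of rank at most $N$ and operator norm $O(\|a\|/N)$. Its centered $L^p$ norm is therefore $O(\sigma\|a\|)$. Sub-Gaussianity also gives $\|v^\top\xi_t\|_{L^p}\lesssim\sigma\|v\|$.

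Apply Minkowski's inequality to sums of squares. For any deterministic $D$, both $\|D\xi_t\|$ and $\|D(\xi^\top\xi_t-\mathbb E\xi^\top\xi_t)\|$ then have $L^p$ norm $O(\sigma\|D\|)$. The vector $\mathbb E\xi^\top\xi_t$ has bounded $\ell_1$ norm. Markov's inequality and a union bound thus give, for all $t$,
$$\|\mu^\top\xi_t\|\lesssim\sigma\sqrt T,\qquad \|\xi^\top\xi_t\|+\|\mu\xi^\top\xi_t\|\lesssim\bar\sigma\sqrt T .$$
Hence $\|B\xi_t\|\le\|\Sigma\xi_t\|/\lambda\lesssim\sigma$, and
$$(\hat\Sigma-\Sigma)\xi_t=T^{-1}(\mu\xi^\top+\xi\mu^\top+\xi\xi^\top)\xi_t=O(\bar\sigma^2).$$
Part 2 follows from the identity $\hat B-B=(\hat\Sigma+\lambda I)^{-1}(\hat\Sigma-\Sigma)(I-B)$. ∎

**Lemma 2.** On the event of Lemma 1 and for large $T$, both $G$ and $B\Gamma$ satisfy Assumption 1 with a larger constant, and $\|\Phi(s)-\Phi(s')\|\asymp\|s-s'\|$. Also, $\lim_{\lambda\to0}\limsup_{N,T}\|(I-B)K_t\|=0$.

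*Proof.* We first show that for each $\epsilon>0$ there is $c>0$ such that, for large $T$,
$$\|v\|\le1\ \text{ and }\ \|\Gamma(\cdot)^\top v\|_{C^2(\mathcal S)}\ge\epsilon\quad\Longrightarrow\quad v^\top\Sigma v\ge c. \tag{3}$$
The functions $\Gamma(\cdot)^\top v$ take values in $\mathbb R^r$ and lie in a fixed $\beta$-Hölder ball, which is compact in $C^2(\mathcal S)$. A lower bound on the $C^2$ norm therefore implies one on the supremum norm. So $|v^\top\Gamma(s)f|$ is bounded below at some $(s,f)\in\mathcal S\times\mathcal B$, and hence on a neighborhood of fixed size. This neighborhood contains a fixed fraction of the dates, which proves (3).

For unit $z$ and $f$, the three parts of Assumption 1 amount to lower bounds on the smallest singular values of the bounded matrices
$$\mathcal J(s),\qquad \Big[\Gamma(s),\frac{\{\Gamma(s')-\Gamma(s)\}f}{\|s'-s\|}\Big],\qquad \big[\mathcal J(s),D^2\Gamma(s)[z,z]f\big],$$
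the last only if $r\le d+1$. A unit vector $v$ in one of these column spaces has bounded coefficients, so $1=v^\top v\lesssim\|\Gamma^\top v\|_{C^2}$. By (3),
$$\|Bv\|\ge v^\top\Sigma v/(\|\Sigma\|_{op}+\lambda)\gtrsim1,$$
and the same bound holds for $\hat B$. The lower bounds on the singular values are thus preserved. The Hölder bound is preserved because both filters are contractions.

Smoothness and full rank make $\Phi$ Lipschitz. The reverse bound follows from Assumption 1.2, since $\|\{\Phi(s')-\Phi(s)\}G(s')f\|=\operatorname{dist}(G(s')f,\operatorname{col}G(s))$.

Finally, let $k$ be a column of $K_t$ and $v=(I-B)k$. Diagonalizing $\Sigma$ gives $v^\top\Sigma v\le\lambda\|k\|^2$ and $\|v\|^2\le v^\top k\lesssim\|\Gamma^\top v\|_{C^2}$. The last claim now follows from (3). ∎

### A.2 Proof of Identification

**Lemma 3 (Rigidity).** Let $G$ satisfy Assumption 1, write $\Phi(s)=P_{G(s)}$, and fix $k\ge r$. The following holds for all sufficiently small $\rho>0$ and all $0\le\eta\le\rho^3$. Let $(\bar u,U)$ be an orthonormal basis of a $k$-dimensional subspace $W$. Suppose that for each $p\in\mathcal P_k$ there are $x_p=G(s_p)f_p$, with $s_p\in\mathcal S$, and $w_p$ such that
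$$\|w_p-\rho p\|\le\rho^2,\qquad \|x_p-\bar u-Uw_p\|\le\eta .$$
Then $k=r$ and $\|P_W-\Phi(s_0)\|\lesssim\eta/\rho^2$.

*Proof.* Constants in this proof do not depend on $\rho$ or $\eta$. The case $k=1$ is immediate, so let $k\ge2$.

*Expansion.* Put $v_p=w_p-w_0$, $z_p=s_p-s_0$ and $g_p=f_p-f_0$. Then $\|f_p\|\asymp1$ and $x_p-x_0=Uv_p+O(\eta)=O(\rho)$. Assumption 1.2 gives $z_p=O(\rho)$, and then Assumption 1.1 gives $g_p=O(\rho)$. With $G$ and its derivatives evaluated at $s_0$, define
$$K(z,g)=DG[z]f_0+Gg,\qquad q(z,g)=DG[z]g+\tfrac12D^2G[z,z]f_0 .$$
The linear map $K$ is bounded below by Assumption 1.1. With $\alpha=\min(1,\beta-2)$, Taylor's theorem gives
$$Uv_p=K(z_p,g_p)+q(z_p,g_p)+O(\eta+\rho^{1+\alpha}\|z_p\|). \tag{4}$$

Write $K^+Uv=(\zeta v,\gamma v)$, $\theta=\|\zeta\|_{op}$ and $\Pi=I-KK^+$. Applying $K^+$ to (4) gives
$$(z_p,g_p)=(\zeta v_p,\gamma v_p)+O(\eta+\rho\|z_p\|).$$
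For small $\rho$, this implies $\|z_p\|\lesssim\rho\theta+\eta$. The map $q$ has Lipschitz constant $O(\rho)$ on balls of radius $O(\rho)$ about the origin. Applying $\Pi$ to (4) therefore gives
$$\Pi Uv_p-\Pi q(\zeta v_p,\gamma v_p)=O(\eta+\rho^{2+\alpha}\theta).$$

A quadratic polynomial is determined by its values on $\mathcal P_k$, and the points $v_p/\rho$ are within $2\rho$ of that set. The interpolation matrix thus has a bounded inverse. With $m=\sup_{\|v\|=1}\|\Pi q(\zeta v,\gamma v)\|$, we obtain
$$\rho\|\Pi U\|+\rho^2m\lesssim\eta+\rho^{2+\alpha}\theta. \tag{5}$$

*The bound $m\gtrsim\theta$.* Let $g^\perp$ denote the part of $g$ orthogonal to $f_0$. For unit $v$ we have $\langle Uv,x_0\rangle=O(\rho^2)$, so $Uv$ is at distance at least $1/2$ from $\mathbb Rx_0$. Also, $\|\Pi U\|=O(\rho)$ by (5). Since $Uv=DG[\zeta v]f_0+G\gamma v+\Pi Uv$, it follows that
$$\|\zeta v\|+\|(\gamma v)^\perp\|\gtrsim1. \tag{6}$$
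Assumption 1.1 further gives
$$\|\Pi DG[z]g\|\gtrsim\min_{z'}\|gz^\top-f_0z'^\top\|=\|z\|\|g^\perp\|. \tag{7}$$
Choose a unit vector $v$ with $\|\zeta v\|=\theta$.

If $r\ge d+2$, then $k-1>d$, so some unit vector $v'$ has $\zeta v'=0$. The values of $q(\zeta\,\cdot,\gamma\,\cdot)$ at $v+v'$ and at $v$ differ by $DG[\zeta v]\gamma v'$. By (6) and (7), $5m\gtrsim\theta$.

If $r\le d+1$, note that $\operatorname{col}K$ and $DG[z]g$ lie in $\operatorname{col}[G,\partial_1G,\dots,\partial_dG]$. Assumption 1.3 then gives $m\gtrsim\theta^2$. By (7), $\theta\|(\gamma v)^\perp\|\lesssim m+\theta^2\lesssim m$. Adding these two bounds and using (6) gives $m\gtrsim\theta$.

*Conclusion.* For small $\rho$, (5) now yields $\theta+\|\Pi U\|\lesssim\eta/\rho^2$. The columns of $U$ are therefore within $O(\eta/\rho^2)$ of $\operatorname{col}G(s_0)$, and so is $\bar u=x_0-Uw_0+O(\eta)$. Since $\eta/\rho^2\le\rho$ is small, this forces $k=r$ and gives the stated bound. ∎

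**Proof of Theorem 1.** The cone $\bigcup_s\operatorname{col}\Lambda(s)$ is closed, so it contains the support of the common component. For each $s^\dagger$, it therefore contains a relative neighborhood of a unit vector in $W=\operatorname{col}\Lambda^\dagger(s^\dagger)$. Lemma 3 with $G=\Gamma$ and $\eta=0$ shows that $r^\dagger=r$ and $W=\operatorname{col}\Lambda(s)$ for some $s$.

Conversely, each $\operatorname{col}\Lambda(s)$ contains a nonzero point of the support. This point lies in some $\operatorname{col}\Lambda^\dagger(s^\dagger)$. By Assumption 1.2, a nonzero vector lies in at most one loading space of $\Lambda$, so these two spaces are equal.

The two families of subspaces thus coincide. Each is a bi-Lipschitz image of its cube, as in Lemma 2. This gives $\psi$, $H$ and $d^\dagger=d$. A nonzero common component determines the state and the factors in either model, which gives the equality in law.

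For the last claim, both readings of (1) satisfy Assumptions 1.1 and 1.2. If $r<d+1$, they have different numbers of factors. If $r=d+1$, they have different families of loading spaces. ∎

### A.3 Proofs of the Rates of Convergence

From now on we work on the event of Lemma 1, with $T$ large, and constants may depend on $\lambda$, $\rho$ and $\tau$. We take $\tau$ so small that $\|G(s)f\|\ge3\tau$ whenever $\|f\|\ge1/(2M)$. Then $\mathcal T\subset\mathcal U$, dates with factors near $\mathcal B$ have $\chi=1$, and $\|F_u\|\asymp1$ on $\mathcal U$.

**Lemma 4.** With probability approaching one, $\hat r=r$ and $\max_{u\in\mathcal U}\|P_{W_u}-\Phi(S_u)\|\lesssim\eta$.

*Proof.* A point $x$ satisfying (2) has norm at most 2, so $|\bar u^\top Z_u|\ge\tau/2$. It is therefore within $O(\delta)=o(\eta)$ of $\operatorname{col}G(S_u)$. Apply Lemma 3 with $2\eta$. No subspace of dimension above $r$ is accepted, and each accepted $r$-dimensional subspace is within $O(\eta)$ of some $\operatorname{col}G(s)$.

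Next, put $\eta'=2\ell+\eta^{1+1/(2d)}=o(\eta)$. Cover $\mathcal S\times\mathcal B$ by $O(\eta'^{-d})$ products of balls with radii $\eta'/2$ and $\rho^3/2$, centered in that set. Each contains a fraction $\gtrsim\eta^{d+1/2}$ of the dates. With probability approaching one, $\mathcal D$ meets all of them.

Fix $s$ and a basis of $\mathbb R^r$ inside $\mathcal B$ whose first element is the center $f^*$. Choose dates in $\mathcal D$ with states within $\eta'$ of $s$ and factors within $\rho^3$ of the basis vectors. Their span $W$ satisfies $\|P_W-\Phi(s)\|=o(\eta)$, and $\bar u=G(s)f^*/\|G(s)f^*\|+O(\rho^3)$. For $p\in\mathcal P_r$,
$$\Phi(s)(\bar u+\rho Up)=G(s)f_p/\|G(s)f^*\|\quad\text{with}\quad f_p=f^*+O(\rho)\in\mathcal B .$$
Some date in $\mathcal D$ has state within $\eta'$ of $s$ and factor within $\rho^3$ of $f_p$. For this date, the left sides of (2) are $O(\rho^3)$ and $o(\eta)$, with a constant free of $\rho$. Hence $W$ is accepted.

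Taking $s=S_u$ shows that $\operatorname{dist}(Z_u,W_u)\lesssim\eta$. Since $W_u$ is within $O(\eta)$ of some $\operatorname{col}G(s')$, Assumption 1.2 for $G$ gives $\|s'-S_u\|\lesssim\eta$. ∎

Lemmas 5–7 are deterministic on this event and uniform in $t\in\mathcal U$. Define
$$H(s)=V^\top G(s),\qquad A(s)=G(s)H(s)^{-1}-V,\qquad \phi(s)=(\langle E_k,A(s)\rangle)_k .$$
Put $z_u=\phi(S_u)$ and $f_u=H(S_u)F_u$, so that $G(S_u)F_u=\{V+A(S_u)\}f_u$.

**Lemma 5.** There is a ball $\mathcal N$ of fixed radius around $S_t$ on which the following hold.

1. $H$, $H^{-1}$ and $A$ have bounded Hölder norms, and $A(S_t)=O(\eta)$. If $u\in\mathcal U$ and $S_u\in\mathcal N$, then $A_u=A(S_u)+O(\eta)$.
2. $\hat d=d$, and the spans of the $E_k$ and of the $\partial_kA(S_t)$ differ by $O(h_0)$. The smallest singular value of $[E_1,\dots,E_d]$ is bounded away from zero.
3. $\phi$ is a diffeomorphism whose inverse has bounded Hölder norm, and $A(\phi^{-1}(z))=\sum_kz_kE_k+R(z)$. The function $R$ is $\mathcal R$-valued, has bounded Hölder norm, and satisfies $DR(z)=O(h_0)$ for $\|z-z_t\|\le4h_0$.

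*Proof.* Part 1 follows from Lemma 4, because the slope is a smooth function of the subspace near $W_t$. The matrix $\partial_kA$ differs from $(\partial_kG)H^{-1}$ by a matrix with columns in $\operatorname{col}G$. By Assumption 1.1, $[\partial_1A,\dots,\partial_dA](S_t)$ has smallest singular value $\gtrsim1$.

For $u\in I_0$, Lemmas 2 and 4 give $\|S_u-S_t\|\lesssim h_0$. Hence $|I_0|\lesssim Th_0^d$ and
$$A_u=DA(S_t)[S_u-S_t]+O(h_0^2).$$
For a small $c>0$, move $S_t$ by $ch_0$ along each coordinate axis, choosing the sign that stays in $\mathcal S$. The set $I_0$ contains $\gtrsim Th_0^d$ dates within $c^2h_0$ of each of these $d$ points. The matrix in Step 3 is therefore within $O(h_0^2)$ of a rank-$d$ matrix. That matrix has nonzero singular values $\gtrsim h_0$, and its range is spanned by the $\operatorname{vec}\partial_kA(S_t)$.

This gives $\hat d=d$ and the bound on the spans. Up to $O(h_0)$, the $E_k$ are a well-conditioned linear recombination of the $\partial_kA(S_t)$, which completes part 2.

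Consequently, $D\phi(S_t)$ has a bounded inverse and $DR(z_t)=O(h_0)$. Part 3 follows from the inverse function theorem and the bounds on second derivatives. ∎

We call a set $I\subset I_0$ with coordinates $(\hat z_u)$ *accurate at scale $b$* if:

- $\max_{u\in I}\|\hat z_u-z_u\|=o(b)$;
- $\|z_u-z_t\|\le3b$ on $I$;
- $I$ contains every $u\in\mathcal U$ with $S_u\in\mathcal N$ and $\|z_u-z_t\|\le3b/2$.

**Lemma 6.** Let $I$ be accurate at a scale $b\in[h,h_0]$, use bandwidth $b$ in $\omega_u$, and put $\hat x_u=(\hat z_u-\hat z_t)/b$. Every $\mathcal R$-valued polynomial $\Delta$, with coefficient norm $\|\Delta\|$, satisfies
$$\sum_{u\in I}\omega_u\|Q(\hat f_u)\Delta(\hat x_u)\hat f_u\|^2\gtrsim Tb^d\|\Delta\|^2 .$$
With $Q$ omitted, the bound holds for all matrix polynomials with $r$ columns.

*Proof.* We first show that, for $D\in\mathcal R$ and $s\in\mathcal N$,
$$m:=\sup_{f\in H(s)\mathcal B}\|Q(f)Df\|\gtrsim\|D\|. \tag{8}$$
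The convex set $H(s)\mathcal B$ contains a well-conditioned basis $g_1,\dots,g_r$ and the midpoints $(g_1+g_i)/2$. So there are $a_i,a_i'\in\mathbb R^d$ with
$$Dg_i=E(g_i)a_i+O(m),\qquad D(g_1+g_i)=E(g_1+g_i)a_i'+O(m).$$
For $i\ge2$, subtraction gives
$$\sum_kE_k\{(a_1-a_i')_k\,g_1+(a_i-a_i')_k\,g_i\}=O(m).$$
By Lemma 5.2, each term in braces is $O(m)$, and so $a_i=a_1+O(m)$. Hence $D=\sum_ka_{1k}E_k+O(m)$. Since $D$ is orthogonal to the $E_k$, (8) follows.

The set $\{(\phi(s)-z_t)/b:s\in\mathcal S\cap\mathcal N\}$ contains a ball of fixed radius inside $\{\|x\|\le1/2\}$. By equivalence of norms on polynomials, $\|\Delta(x)\|\gtrsim\|\Delta\|$ at some $x=(\phi(s)-z_t)/b$ in this ball. By (8), $\|Q(g)\Delta(x)g\|\gtrsim\|\Delta\|$ for some $g=H(s)f$ with $f\in\mathcal B$.

By Lipschitz continuity, the same bound holds at $(\hat x_u,\hat f_u)$ whenever $\|S_u-s\|\le cb$ and $\|F_u-f\|\le c$, for a small constant $c$. There are $\gtrsim Tb^d$ such dates. All belong to $I$ and have $\omega_u\ge1/2$. Without $Q$, (8) holds for every $D$ and the rest of the argument is unchanged. ∎

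**Lemma 7.** There is a constant $M_1$ such that, at the start of round $j$, the set $I_j$ is accurate at scale $h_j$ and
$$\max_{u\in I_j}\|\hat z_u-z_u\|\le\epsilon_j:=M_1(h_j^\beta+\delta).$$
After the last round, $\hat z_u-z_u=O(h^\beta+\delta)$ on $I_J$, and $\hat R(z)-R(z)=O(h^\beta+\delta)$ for $\|z-z_t\|\le4h$.

*Proof.* Assumption 4 gives $\max_j\epsilon_j/h_j\to0$. The claim for $j=0$ follows from Lemma 5, because $\|A(S_u)\|=\|z_u-z_t\|+O(h_0^2)$ whenever $\|S_u-S_t\|\lesssim h_0$.

Suppose the claim holds for $j$. Let $R^\circ$ be the Taylor polynomial of $R$ at $z_t$. Since $\hat f_u=f_u+V^\top\hat B\xi_u$, we have the exact identity
$$y_u=E(\hat f_u)z_u+R^\circ(\hat z_u)\hat f_u+\nu_u, \tag{9}$$
where
$$\nu_u=\{I-VV^\top-A(S_u)V^\top\}\hat B\xi_u+\{R(z_u)-R^\circ(\hat z_u)\}\hat f_u . \tag{10}$$
By Lemmas 1 and 5, $\nu_u=O(\delta+h_j^\beta+h_0\epsilon_j)$.

The projector $Q(\hat f_u)$ removes the first term of (9). The weighted least squares fit of $Q(\hat f_u)\nu_u$ is therefore $Q(\hat f_u)(\hat R-R^\circ)(\hat z_u)\hat f_u$. A fit has no larger weighted norm than its response, and $|I_j|\lesssim Th_j^d$. Lemma 6 thus gives
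$$\sup_{\|z-z_t\|\le4h_j}\|(\hat R-R^\circ)(z)\|\lesssim\max_{u\in I_j}\|\nu_u\| .$$
By (9), the updated coordinates satisfy
$$\hat z_u^{\,\mathrm{new}}-z_u=E(\hat f_u)^+\{\nu_u-(\hat R-R^\circ)(\hat z_u)\hat f_u\}. \tag{11}$$
Their error is at most $M_0(\delta+h_j^\beta+h_0\epsilon_j)$, where $M_0$ does not depend on $M_1$. Choose $M_1\ge2^{\beta+1}M_0$. Once $h_0M_1\le1$, the error is at most $\epsilon_{j+1}$. Accuracy of $I_{j+1}$ then follows from its definition. The same bounds at $j=J$ give the last claim. ∎

**Proof of Theorem 2.** The first assertions are in Lemmas 2, 4 and 5. By Lemma 7,
$$\sum_k\hat z_{tk}E_k+\hat R(\hat z_t)=A(S_t)+O(\delta+h^\beta),$$
which bounds $\hat P_t-\Phi(S_t)$. By the definition of $\tilde S_t$, we have $\|\Phi(\tilde S_t)-\Phi(S_t)\|\le2\|\hat P_t-\Phi(S_t)\|$. This bounds $\tilde S_t-S_t$. The bound for $\tilde F_t$ follows because $G^+$ is Lipschitz and $Z_t=G(S_t)F_t+O(\delta)$. ∎

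**Proof of Theorem 3.1.** Put $n=Th^d$. Let $L^\circ$ be the Taylor polynomial of $(\Gamma H^{-1})\circ\phi^{-1}$ at $z_t$. By Lemma 7,
$$Y_u=L^\circ(\hat z_u)\hat f_u+\xi_u+O(\delta+h^\beta),\qquad u\in I_J .$$
By Lemma 6, $\hat\Lambda_t/\sqrt N=\sum_uY_uw_u^\top$ for vectors $w_u$ with $\|w_u\|\lesssim1/n$. These weights reproduce $L^\circ(\hat z_t)$ exactly. Lemma 1.1 holds for all sets of dates at once, so it applies to $I_J$ and gives
$$\Big\|\sum_u\xi_uw_u^\top\Big\|\lesssim n^{-1/2}\|\xi_{I_J}\|_{op}\lesssim n^{-1/2}+\sigma .$$
Hence $\hat\Lambda_t/\sqrt N=\Gamma(S_t)H(S_t)^{-1}+O(n^{-1/2}+h^\beta+\delta)$. Together with $\hat f_t=H(S_t)F_t+O(\delta)$, this proves both bounds. ∎

**Proof of Theorem 3.2.** We use Fano's inequality in the following form. Suppose $m\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log m$ from a common law. Then every rule for choosing among them errs with probability at least $1/2$ under one of them.

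Let $\pi(s)$ list the monomials of degree at most two. Let $\Gamma^\circ(s)$ be $\pi(s)\otimes I_r$, padded with zero rows. It satisfies Assumption 1. Fix states and factors in $\mathcal S\times\mathcal B$ that satisfy Assumption 2, such as a typical sequence of independent uniform draws. We perturb this model in two ways, with a small constant $c_0$.

*Loadings.* Let $b=T^{-1/(2\beta+d)}$, and let $\kappa$ be a smooth function supported in the unit ball with $\kappa(0)=1$. Let $v$ range over a $1/2$-separated set of $e^{cN}$ unit vectors supported on the padding rows. Add $c_0b^\beta\kappa((s-S_1)/b)v$ to the first column of $\Gamma^\circ$.

The Hölder norm stays bounded, and the lower bounds in Assumption 1 already hold on the unchanged rows. The divergence from the base model is $O(c_0^2Nb^{2\beta}Tb^d)=O(c_0^2N)$. The projectors at date 1 are pairwise $\gtrsim c_0b^\beta$ apart. Fano's inequality gives the first term, with states and factors held fixed.

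*States.* For each $k\le T$, move only $S_k$ by $c_0\sigma$ within $\mathcal S$. Each count in Assumption 2 changes by at most one, so the assumption holds with slightly adjusted constants. The divergence is $O(c_0^2N\sigma^2)=O(c_0^2\log T)$. Any two of these $T$ models are $\gtrsim c_0\sigma$ apart in the loss. Fano's inequality gives the second term. ∎

### A.4 Proofs of the Limiting Distributions

Write $\mathrm{rem}$ for a term of order $O_p(h^\beta+1/T)+o_p(N^{-1/2})$, uniformly in any date index. Since $h_0\sqrt{\log T}\to0$ and $\delta\le h_0$, both $h_0\delta$ and $\delta^2$ are such terms. The upper count in Assumption 2 implies $T\ell^d\gtrsim1$, so $n=Th^d\to\infty$. For a large constant $M_2$, the deterministic set $\mathcal I=\{u:\|S_u-S_t\|\le M_2h\}$ contains $I_J$ and the support of $\omega^*$.

**Lemma 8.** Let $\Psi_u$, $u\in\mathcal I$, be data-dependent linear maps from $\mathbb R^N$ to a Euclidean space. Suppose that, with probability approaching one and uniformly in $u$ and $u'$,
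$$\|\Psi_u\|_{op}\lesssim1,\qquad \|\Psi_u-\Psi_{u'}\|_{op}\lesssim\|S_u-S_{u'}\|/h+\|F_u-F_{u'}\|+o(1).$$
Then $n^{-1}\sum_{u\in\mathcal I}\Psi_uB\xi_u=o_p(N^{-1/2})$.

*Proof.* We have $\|B\|\le\operatorname{tr}\Sigma/\lambda\lesssim1$. Hence $\mathbb E\|B\sum_{u\in I}\xi_u\|^2\lesssim|I|/N$ for every deterministic set $I$. In particular, $n^{-1}\sum_{u\in\mathcal I}\|B\xi_u\|=O_p(N^{-1/2})$.

Split $\mathcal I$ into $O(\epsilon^{-d-r})$ deterministic groups on which $(S_u/h,F_u)$ varies by at most $\epsilon$. Replace $\Psi_u$ by one representative in each group. This changes the average by $(\epsilon+o(1))O_p(N^{-1/2})$, where the $O_p$ term does not depend on $\epsilon$. For fixed $\epsilon$, the resulting average is $O_p((nN)^{-1/2})$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

The lemma applies to $\omega_u$ times any bounded map that is Lipschitz in $(\hat x_u,\hat f_u)$ on $\|\hat f_u\|\asymp1$, extended by zero outside $I_J$. Indeed, accuracy of $I_J$ gives, uniformly on $\mathcal I$,
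$$\omega_u=\chi(\|G(S_u)F_u\|)\big(1-\|z_u-z_t\|^2/h^2\big)_++o(1). \tag{12}$$
The leading term is Lipschitz in $(S_u/h,F_u)$ and vanishes near $F_u=0$.

**Proof of Theorem 4.** In the last round, (10) and Lemma 1 give $\nu_u=(I-VV^\top)B\xi_u+\mathrm{rem}$. The coefficients of $\hat R-R^\circ$, in the variable $\hat x$, solve normal equations. After division by $n$, their matrix has a bounded inverse by Lemma 6, and their right side is an average covered by Lemma 8, plus $\mathrm{rem}$. Thus $\hat R-R=\mathrm{rem}$ on $\|z-z_t\|\le4h$. By (11) and $E(f)^+V=0$, the final estimates satisfy, on $I_J$,
$$\hat z_u-z_u=E(f_u)^+B\xi_u+\mathrm{rem},\qquad \hat f_u-f_u=V^\top B\xi_u+\mathrm{rem}. \tag{13}$$

Let $\bar S=\phi^{-1}(\hat z_t)$, which lies in $\mathcal S$. Then $\hat P_t=\Phi(\bar S)+\mathrm{rem}$, so $\tilde S_t=\bar S+\mathrm{rem}$. The residual $Z_t-\{V+A(\bar S)\}\hat f_t$ is $O(\delta+h^\beta)$ and orthogonal to $V$, while $\Phi(\bar S)=VV^\top+O(h_0)$. Therefore
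$$G(\tilde S_t)\tilde F_t=\{V+A(\bar S)\}\hat f_t+\mathrm{rem}. \tag{14}$$

Subtract $G(S_t)F_t=\{V+A(S_t)\}f_t$ and linearize both sides. By (13),
$$\hat BK_t\begin{pmatrix}\tilde S_t-S_t\\ \tilde F_t-F_t\end{pmatrix}=V(\hat f_t-f_t)+E(f_t)(\hat z_t-z_t)+\mathrm{rem}=P_{[V,E(f_t)]}B\xi_t+\mathrm{rem}.$$
The space $\operatorname{col}(\hat BK_t)$ is spanned by $V+A(S_t)$ and the vectors $\partial_kA(S_t)f_t$. By Lemma 5.2, it is within $O(h_0)$ of $\operatorname{col}[V,E(f_t)]$. Multiplying by the bounded matrix $(\hat BK_t)^+$ shows that the estimation error is $(\hat BK_t)^+B\xi_t+\mathrm{rem}$.

Since $\|\hat B-B\|_{op}\to0$ and $B\xi_t=O_p(N^{-1/2})$, we may replace $\hat B$ by $B$. This proves the expansion and hence the limit law. Finally, $\Theta_t=(K_t^\top B^2K_t)^{-1}K_t^\top B^2$ and $\|(I-B^2)K_t\|\le2\|(I-B)K_t\|$. The last claim follows from Lemma 2. ∎

**Proof of Theorem 5.** Write $\hat C_{0t}=\sum_ua_uX_{0u}$, where $|a_u|\lesssim1/n$ by Lemma 6.

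*The common components.* Let $c(z,f)=\Lambda_0(s)^\top H(s)^{-1}f$ with $s=\phi^{-1}(z)$, so that $C_{0u}=c(z_u,f_u)$. By (13),
$$C_{0u}=c(\hat z_u,\hat f_u)-\{\partial_zc\,E(f_u)^++\partial_fc\,V^\top\}B\xi_u+\mathrm{rem},$$
with derivatives evaluated at $(z_u,f_u)$. Sum with weights $a_u$. The first term gives $c(\hat z_t,\hat f_t)+O(h^\beta)$, because the weights reproduce functions that are polynomial in $z$ and linear in $f$. The second gives $o_p(N^{-1/2})$ by Lemma 8. By (14) and Theorem 4,
$$\sum_ua_uC_{0u}=\Lambda_0(\tilde S_t)^\top\tilde F_t+\mathrm{rem}=C_{0t}+k_{0t}^\top\Theta_t\xi_t+\mathrm{rem}.$$

*The errors of unit 0.* The derivative of $A\mapsto P_{V+A}$ at zero is $D\mapsto DV^\top+VD^\top$, which multiplies norms by $\sqrt2$. On $\mathcal I$, therefore,
$$\|z_u-z_t\|=\|\Phi(S_u)-\Phi(S_t)\|/\sqrt2+o(h).$$
Lemma 1 also gives $\Phi-P_{B\Gamma(\cdot)}\to0$ in $C^1$. By (12), $\max_u|\omega_u-\omega_u^*|=o(1)$. Moreover,
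$$\hat x_u=D\phi(S_t)(S_u-S_t)/h+o(1),\qquad \hat f_u=H(S_t)F_u+o(1).$$

Invertible linear changes of the state and factor coordinates leave fitted values unchanged, and the normalized Gram matrix has a bounded inverse by Lemma 6. Hence $\max_u|a_u-a_u^*|=o(1/n)$. Conditional on the panel, $\sum_u(a_u-a_u^*)e_{0u}$ has mean zero and variance $o(1/n)$.

Since $1/T=o(n^{-1/2})$, the two parts together give the expansion. Its two leading terms are independent, and each is asymptotically normal after standardization. Passing to subsequences along which their variance shares converge proves the limit law. ∎
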